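# Bounded-memory message passing for reconstruction in general broadcast models on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans, Kenyon, Peres, and Schulman conjectured that message passing with a finite alphabet cannot reach the reconstruction threshold on a tree. Jain, Koehler, Liu, and Mossel proved this for the binary symmetric channel. We answer the question for general finite-state broadcast models, allowing non-reversible channels, hard constraints, correlated siblings, and thresholds below the Kesten–Stigum bound. We show that reconstruction with bounded memory is possible if and only if the model is *frozen* (distant states can logically exclude a value of the root) or *stable* (reconstruction survives hiding a small fraction of subtrees at every level). Consequently, the conjecture holds for every channel when the noise level is the parameter. When the mean degree is the parameter, it holds exactly when the reconstruction and freezing thresholds differ. In both settings, the finite-alphabet thresholds converge to the reconstruction threshold.

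## 1. Introduction

Belief propagation (BP) computes exact posteriors in tree-structured graphical models. It underlies algorithms and threshold predictions in community detection, phylogenetics, and random constraint satisfaction. The basic problem is *reconstruction*: a state is broadcast from the root of a tree through noisy edges and must be estimated from the states at a large depth. BP is optimal, but its messages are real vectors. It is therefore natural to ask what is lost when each vertex may send only one of $L$ symbols.

For the binary symmetric channel, reconstruction is possible exactly above the bound of Kesten and Stigum (1966), as shown by Bleher et al. (1995). Evans et al. (2000) conjectured that no finite alphabet reaches this threshold. Mossel (1998) treated symmetric one-bit rules. Jain et al. (2019) proved the conjecture on regular trees for every $L$, with rules that may change from level to level. They also showed that the gap closes as $L\to\infty$.

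Their proof uses the fact that the information about the root vanishes at the threshold, so that BP is nearly linear there. This fails for many channels. Reconstruction can be possible below the Kesten–Stigum bound (Mossel, 2001; Mézard and Montanari, 2006; Sly, 2011), and the information then jumps at a threshold for which no formula is generally known. Hard constraints add another difficulty, since logical deductions can be propagated exactly with finite memory. To our knowledge, it was not known which models satisfy the conjecture, or whether finite alphabets always approach the threshold.

We answer both questions without locating the threshold. The results are organized as follows.

1. In Sec. 2, we define the model and the notions of freezing and stability.
2. In Sec. 3, we show that either property implies reconstruction with bounded memory.
3. In Sec. 4, we prove the converse, in a form that also applies to limits of models.
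4. In Sec. 5, we deduce the results on thresholds and give examples on both sides of the dichotomy.

## 2. Preliminaries: Broadcast models and comparison of experiments

### 2.1 General model

Let $\mathsf X$ be a set of $q\ge2$ states. Consider an ordered Galton–Watson tree with offspring variable $\zeta$, where $d:=\mathbb E\zeta>0$ and $\mathbb Ez^\zeta<\infty$ for all $z>0$. Regular and Poisson trees are included. If a vertex has state $x$ and $k$ children, their states are drawn from a kernel $K_k(x_1,\dots,x_k\mid x)$.

**Assumption 1.** Every one-child marginal of every $K_k$ is the same matrix $P$, and $P^r$ has positive entries for some $r\ge1$.

The root state $X$ is independent of the tree and has the stationary law $\pi$ of $P$. Put $\pi_*:=\min_x\pi(x)$. Let $\theta<1$ be the spectral radius of $P$ on $\mathsf H:=\{a\in\mathbb R^q:\pi\cdot a=0\}$. The Kesten–Stigum bound is $d\theta^2=1$.

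An observation $Y$ has likelihood vector $\ell(x):=\mathbb P(X=x\mid Y)/\pi(x)$ and $\chi^2$-information
$$I:=\mathbb E\sum_x\pi(x)(\ell(x)-1)^2 .$$

In an *$L$-scheme* of depth $n$, each vertex sends a symbol in $\{1,\dots,L\}$. At depth $n$, the symbol is a randomized function of the vertex's state. At smaller depths, it is a randomized function of the list of symbols received from the children. The function may depend on $n$ and on the depth, but is the same for all vertices of that depth. Vertices randomize independently.

**Definition 1.** The model is *reconstructible* if the information in the first $n$ generations of the tree, together with the states at depth $n$, does not tend to zero. It is *$L$-reconstructible* if the supremum, over $L$-schemes of depth $n$, of the information in the root's symbol does not tend to zero.

Both quantities are nonincreasing in $n$, because a vertex that knows its state can simulate another generation.

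We say that models $\mathcal M_j$ *converge* to $\mathcal M$ if they share $\mathsf X$ and $\pi$, their offspring probabilities and kernels converge pointwise, and $\sup_j\mathbb Ez^{\zeta_j}<\infty$ for all $z>0$.

### 2.2 Experiments and the BP recursion

We identify an observation with the law of its likelihood vector. Thus an *experiment* is a probability measure $U$ on
$$\Lambda:=\{\ell\in\mathbb R^q_{\ge0}:\pi\cdot\ell=1\}$$
with mean $\mathbf 1$. Given state $x$, its output has law $\ell(x)U(d\ell)$. Experiments form a compact space under the Wasserstein metric. We write $\mathsf{Id}$ for the experiment that reveals the state, and call the point mass at $\mathbf 1$ *trivial*.

Define the multilinear maps
$$T_k(\ell_1,\dots,\ell_k)(x):=\sum_{x_1,\dots,x_k}K_k(x_1,\dots,x_k\mid x)\prod_i\ell_i(x_i),\qquad T_0:=\mathbf 1.$$
Observing every child through $U$ gives an experiment $BU$ on the parent. Let $\ell_1,\ell_2,\dots$ be independent with law $U$, and put $T=T_\zeta(\ell_1,\dots,\ell_\zeta)$ and $D=\pi\cdot T$. Then
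$$\int\psi\,d(BU)=\mathbb E\big[D\,\psi(T/D)\big],\tag{1}$$
where the integrand is zero if $D=0$. In particular, $BU$ is jointly continuous in $U$ and the model.

Let $E_\delta U$ be the mixture of $U$ and the trivial experiment with weights $1-\delta$ and $\delta$, and put $B_\delta:=BE_\delta$. Iterating $B_\delta$ corresponds to hiding each non-root vertex, with its whole subtree, independently with probability $\delta$.

We use two orders. First, $V\preceq U$ means that $V$ is a garbling (a randomized function) of $U$. By Blackwell (1953), this holds exactly when $\int\psi\,dV\le\int\psi\,dU$ for all continuous convex $\psi$. Hence the relation is closed under limits.

For the second order, take a probability vector $p$ and a vector $f$ with $\sum_xf(x)=0$. For any finite measure $U$ on $\Lambda$, put
$$F_U(p,f):=\int\frac{(f\cdot\ell)^2}{p\cdot\ell}\,U(d\ell),$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. We write $V\sqsubseteq U$ if $F_V\le F_U$ for all $(p,f)$. This is the *less noisy* order. We also use the regularization
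$$F^\tau_U(p,f):=\int\frac{(f\cdot\ell)^2}{p\cdot\ell+\tau}\,U(d\ell)=\frac1{1+\tau}F_U\Big(\frac{p+\tau\pi}{1+\tau},f\Big).\tag{2}$$

**Lemma 1.**

1. $V\preceq U$ implies $V\sqsubseteq U$, which implies $I(V)\le I(U)$.
2. $F_U(p,f)$ is lower semicontinuous in $(U,p,f)$.
3. $B$ and $B_\delta$ preserve both orders. This does not require Assumption 1.

*Proof.* The integrand of $F^\tau$ is convex and continuous, and $F^\tau\uparrow F$ as $\tau\downarrow0$. This gives part 2 and the first implication of part 1. The second follows from $I(U)=\sum_x\pi(x)F_U(\pi,e_x-\pi)$.

Garblings are preserved because they can be applied child by child. For $\sqsubseteq$, it suffices by (2) to consider $p>0$. Replace the children's experiments one at a time. With the other vectors fixed, $T=M\ell_i$ for a nonnegative matrix $M$, and the integrand in (1) is $(fM\cdot\ell_i)^2/(pM\cdot\ell_i)$. If $M\ne0$, subtract a multiple of $pM$ from $fM$ to make its coordinates sum to zero. This changes the integrand by a linear function of $\ell_i$, whose integral is the same under every experiment. After rescaling $pM$, the assumed inequality applies. Finally, $F_{E_\delta U}=(1-\delta)F_U$. ∎

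The sequence $B_\delta^n\mathsf{Id}$ decreases under $\preceq$. Since convex functions determine a measure, it converges to a fixed point $U^*_\delta$ of $B_\delta$. We write $U^*:=U^*_0$ and note that $U_\delta^*\preceq U^*$. The model is reconstructible exactly when $U^*$ is nontrivial.

### 2.3 Freezing and stability

**Definition 2.** The model is *frozen* if the probability that some root state is incompatible with the tree and the states at depth $n$ does not tend to zero. It is *stable* if $U^*_\delta$ is nontrivial for some $\delta\in(0,1)$.

**Lemma 2.** If $d\theta^2>1$, the model is stable.

*Proof.* We use the Kesten–Stigum second-moment argument. Choose $s=1-\delta<1$ with $sd\theta^2>1$. Take a nonzero complex vector $g$ with $\pi\cdot g=0$, $Pg=\theta_0g$ and $|\theta_0|=\theta$. Let $Z_n$ be $(sd\theta_0)^{-n}$ times the sum of $g(X_v)$ over visible vertices at depth $n$. Then $\mathbb E[Z_n\mid X=x]=g(x)$.

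Conditioning on the first generation shows that $m_n:=\max_x\mathbb E[|Z_n|^2\mid X=x]$ satisfies $m_{n+1}\le m_n/(sd\theta^2)+C$. So $m_n$ is bounded. Cauchy–Schwarz applied to $\mathbb E[Z_n\overline{g(X)}]$ gives $\sum_x\pi(x)|g(x)|^2\le m_nI(B_\delta^n\mathsf{Id})$. ∎

Both directions of the main result need an estimate on paths in an unfrozen model. Fix a depth $m$, a number $\delta\in[0,1)$, and $U\preceq U^*$. In a *run*, we draw the states on the tree from any root prior, hide vertices with probability $\delta$, and observe each depth-$m$ vertex through $U$. Each vertex $w$ receives the likelihood vector $\ell_w\in\Lambda$ of the data in its own subtree, with $\ell_w=\mathbf 1$ if $w$ is hidden.

Consider an edge from a parent $u$ to a child $w$. With the siblings' vectors fixed, BP multiplies $\ell_w$ by the matrix
$$M(x,x')=P(x,x')\;\mathbb E\Big[\prod_{w'\text{ sibling of }w}\ell_{w'}(X_{w'})\;\Big|\;X_u=x,\ X_w=x'\Big].\tag{3}$$

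Suppose we have one run, or two runs that are independent given the tree. For parameters $k_0$ and $\kappa\in(0,1]$, call the edge *good* if $u$ has at most $k_0$ children and every sibling of $w$ has $\min_x\ell_{w'}(x)\ge\kappa$ in each run. Otherwise call it *bad*.

**Lemma 3.** Suppose the model is not frozen.

1. Every $U\preceq U^*$ is concentrated on strictly positive vectors.
2. For every $\beta>0$, there are $k_0$ and $\kappa$, independent of $m,\delta,U$, with the following property. For $n\le m$ and any $j$ specified levels, the expected number of depth-$n$ vertices whose ancestral edges are bad at all those levels is at most $d^n\beta^j$.
3. Suppose each depth-$m$ vertex is *marked* according to its own observation and fresh randomness, with probability at most $\rho$ given any state. Counting only marked vertices multiplies the bound in part 2 for $n=m$ by $\rho$.
4. There is $\Gamma=\Gamma(k_0,\kappa)$ such that the product of the matrices (3) over $r$ consecutive good edges has positive entries, all within a factor $\Gamma$ of each other. Each sibling's vector may be taken from either run.

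*Proof.* In the experiment $B^nU^*=U^*$, each observation at depth $n$ gives positive likelihood to the true state of its vertex. So every root state compatible with the true depth-$n$ states has positive likelihood. Letting $n\to\infty$ gives $U^*(\min\ell=0)=0$. For $U\preceq U^*$, the convex function $(2\kappa-\ell(x))_+$ gives
$$U(\ell(x)\le\kappa)\le2\,U^*(\ell(x)<2\kappa).\tag{4}$$
The right side tends to zero with $\kappa$, which proves part 1.

Choose $k_0$ so that the size-biased offspring number exceeds $k_0$ with probability at most $\beta/2$. The experiment at every vertex of a run is $\preceq U^*$, and $\ell(x)\le1/\pi_*$. By (4), we can choose $\kappa$ so that $\min\ell_w<\kappa$ has probability at most $\beta/(4k_0)$ given any state of $w$.

By the many-to-one formula, the expected count is $d^n$ times the probability of the event along one path with independent size-biased offspring numbers. Condition on these numbers, and on the states of the path vertices and their children. The subtrees hanging off the path are then independent. An edge whose parent has at most $k_0$ children is bad with conditional probability at most $\beta/2$. Averaging over the offspring numbers proves part 2. The final vertex's mark is conditionally independent of those subtrees, which proves part 3.

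On a good edge, $\kappa^{k_0}P\le M\le\pi_*^{-k_0}P$ entrywise. Since $P^r>0$, part 4 follows. ∎

### 2.4 Discussion and related work

The $\chi^2$ description of the less noisy order is due to Makur and Polyanskiy (2018). Gu et al. (2020) used this order, its preservation under BP, and quantized recursions to bound the information in the binary symmetric model. Lemma 1 restates these known comparison tools in our setting.

Stability differs from the robust reconstruction of Janson and Mossel (2004). They perturb the last level by an arbitrarily large amount, and obtain the Kesten–Stigum threshold. Stability perturbs every level slightly, and can hold below that threshold.

## 3. Reconstruction with bounded memory

Fix partitions of $\Lambda$ into at most $L$ Borel cells whose maximal diameter tends to zero as $L\to\infty$. Let $Q_LU$ be the garbling of $U$ that reports the cell containing $\ell$. The operator $Q_LB$ is one level of *quantized BP*: a vertex computes its likelihood vector from its children's symbols and sends the index of the cell.

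**Theorem 1.** A frozen model is $(2^q-1)$-reconstructible. A stable model that is not frozen is $L$-reconstructible by quantized BP, with a suitable rule at the last level, for all sufficiently large $L$.

The difficulty is that likelihood ratios may be unbounded. A finite garbling must then discard rare, very confident observations, and random hiding does not dominate this loss. We track the discarded mass separately and show that it contracts.

*Proof.* In a frozen model, each vertex sends the set of states compatible with the data below it. This set is nonempty and is determined by the children's sets. The information at the root is at least $\pi_*$ times the probability that its set is not all of $\mathsf X$.

Now suppose the model is stable and not frozen. Fix $\delta\in(0,1)$ such that $\mu:=U^*_\delta$ is nontrivial.

**Step 1: the gain from not hiding.** Let $\mathsf V$ be the linear span of the support of $\mu$. It contains $\mathbf 1$. Define the seminorm
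$$\|f\|:=\max\{|f\cdot\ell|:\ell\in\mathsf V\cap\Lambda\}.$$
Since $B_\delta\mu=\mu$ and $\delta<1$, multilinearity gives $T_k(\mathsf V^k)\subseteq\mathsf V$ whenever $\mathbb P(\zeta=k)>0$. Thus $B$, $B_\delta$ and garbling all preserve the property of being supported on $\mathsf V$.

Let $B^{(k)}$ denote $B$ conditioned on $k$ children. Under $B_\delta$, all $k$ are hidden with probability $\delta^k$, and every other outcome is a garbling of $B^{(k)}U$. Since $p\cdot\ell\le1/\pi_*$ on $\Lambda$,
$$F_{BU}(p,f)\ge F_{B_\delta U}(p,f)+G_U(f),\qquad G_U(f):=\pi_*\sum_k\mathbb P(\zeta=k)\,\delta^kF_{B^{(k)}U}(\pi,f).$$
The quadratic form $G_U$ is continuous in $U$. If $U$ is supported on $\mathsf V$, it vanishes on the kernel of $\|\cdot\|$. Also, $G_\mu(f)=0$ forces $\|f\|=0$, because $\mu\preceq B\mu$. Hence there are $c>0$ and a neighborhood $\mathcal O$ of $\mu$ such that
$$F_{BU}(p,f)\ge F_{B_\delta U}(p,f)+c\|f\|^2\tag{5}$$
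for all $(p,f)$ and all $U\in\mathcal O$ supported on $\mathsf V$.

**Step 2: an invariant class.** An *$\eta$-censoring* of $\mu$ keeps a submeasure of $\mu$ with mass at least $1-\eta$ and merges the remaining outputs into one symbol.

Apply Lemma 3 with $\beta=\pi_*/(4rd^r)$, obtaining $\Gamma$. Choose $\eta\in(0,1)$ so small that $B_\delta^{r-1}\bar\mu\in\mathcal O$ for every $\eta$-censoring $\bar\mu$, and
$$\Gamma d^r\eta\le c/2,\qquad 2\eta\le c/4,\qquad \eta/\pi_*\le I(\mu)/2.$$
By Lemma 3, there is $\kappa'>0$ with $\mu(\min\ell<\kappa')\le\eta/4$.

Let $\mathcal C$ be the class of experiments $U$ supported on $\mathsf V$ such that $U\sqsupseteq\bar\mu$ for some $\eta$-censoring $\bar\mu$. Then $\mu\in\mathcal C$. Every $U\in\mathcal C$ has $I(U)\ge I(\mu)/2$, because the integrand of $I$ is at most $1/\pi_*$. We show that $(Q_LB)^r$ maps $\mathcal C$ into itself for large $L$.

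**Step 3: the censored mass contracts.** Take $U\in\mathcal C$ and a corresponding $\bar\mu$. Realize $\mu=B_\delta^r\mu$ by a run of depth $r$ with root prior $\pi$, and mark the observations that $\bar\mu$ would merge. Let $\nu_1\le\mu$ be the law of the root vector restricted to the event that no visible vertex is marked. On this event, censoring does not change the root vector. Hence $\nu_1\le B_\delta^r\bar\mu$ as measures.

The measure $\mu-\nu_1$ has mass at most $d^r\eta$. If some visible marked vertex has only good ancestral edges, the root vector satisfies $\min\ell\ge1/\Gamma$, whatever that vertex observed. Lemma 3 with $\rho=\eta/\pi_*$ therefore gives
$$(\mu-\nu_1)(\min\ell<1/\Gamma)\le(\eta/\pi_*)\,r\,d^r\beta=\eta/4 .$$

Add to $\nu_1$ the part of $\mu-\nu_1$ on $\{\min\ell\ge1/\Gamma\}$, and restrict the sum to $\{\min\ell\ge\kappa'\}$. Call the result $\nu$. Then $\nu\le\mu$, its mass is at least $1-\eta/2$, and
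$$F_\nu\le F_{\nu_1}+\Gamma d^r\eta\,\|f\|^2.\tag{6}$$
Consequently, for all $(p,f)$,
$$F_{B^rU}\overset{(a)}\ge F_{BB_\delta^{r-1}\bar\mu}\overset{(b)}\ge F_{B_\delta^r\bar\mu}+c\|f\|^2\overset{(c)}\ge F_\nu+\tfrac c2\|f\|^2,\tag{7}$$
where $(a)$ uses Lemma 1, $(b)$ uses (5), and $(c)$ uses $\nu_1\le B_\delta^r\bar\mu$ and (6).

**Step 4: quantization.** Choose $0<\tau\le1/8$ with $\tau/\kappa'^2\le c/16$, and put $U':=(Q_LB)^rU$. The operator $B$ is uniformly continuous, and $Q_L$ converges uniformly to the identity. So $(Q_LB)^r\to B^r$ uniformly.

Restrict $f$ to a complement of the kernel of $\|\cdot\|$, which loses nothing for measures supported on $\mathsf V$. For $\|f\|=1$, the integrands of $F^\tau$ are then uniformly Lipschitz. Thus, for all large $L$, uniformly in $U\in\mathcal C$ and $(p,f)$,
$$F_{U'}\ge F^\tau_{U'}\ge F^\tau_{B^rU}-\tfrac c{16}\|f\|^2\overset{(a)}\ge F^\tau_\nu+\big(\tfrac{4c}9-\tfrac c{16}\big)\|f\|^2\overset{(b)}\ge F_\nu+\tfrac c4\|f\|^2,$$
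where $(a)$ uses (2) and (7), and $(b)$ uses $p\cdot\ell\ge\kappa'$ on the support of $\nu$.

Let $\bar\mu'$ be the censoring that keeps $(1-\eta/2)\nu$. Its merged part has mass at most $\eta$ and dominates the measure $(\eta/2)\mu$. The likelihood vector of the merged symbol therefore lies in $\mathsf V\cap\Lambda$ and has all entries at least $1/2$. Hence
$$F_{\bar\mu'}\le F_\nu+2\eta\|f\|^2\le F_{U'},$$
and $U'\in\mathcal C$.

Finally, let each vertex at the last level use its state to simulate $(Q_LB)^r\mu\in\mathcal C$, which has at most $L$ outputs. Run quantized BP above that level. Whenever the depth is a multiple of $r$, the root's information is at least $I(\mu)/2$. ∎

## 4. Necessity of freezing or stability

The converse has three parts. A successful scheme yields a recurrent sequence of finite experiments. Exact BP strictly improves on such a sequence unless the model is frozen. Recurrence then turns this improvement into stability.

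### 4.1 Orbits of finite experiments

**Definition 3.** An *$L$-orbit* is a sequence $(W_n)_{n\in\mathbb Z}$ of experiments with at most $L$ atoms such that $W_{n+1}\preceq BW_n$ for all $n$.

The $L$-orbits form a compact set in the product topology. Limits of $L$-orbits of converging models are $L$-orbits of the limit model. If $W_n$ is trivial, so are all later terms.

An $L$-reconstructible model has an $L$-orbit with $W_0$ nontrivial. To see this, take successful schemes of increasing depth, let $W_{-k}$ be the experiment of a symbol sent at depth $k$, and pass to a diagonal limit. Take $W_n$ trivial for $n>0$.

**Lemma 4.** Let $\mathcal M_j\to\mathcal M$, where $\mathcal M$ satisfies $d\theta^2\le1$. Let $(W^j_n)$ be an $L$-orbit of $\mathcal M_j$ with $\sigma_j^2:=\sup_{n\le0}I(W^j_n)>0$. Then $\liminf_j\sigma_j>0$.

*Proof.* Suppose $\sigma_j\to0$ along a subsequence. After shifting, we may assume $I(W_0^j)\ge\sigma_j^2/2$ and $I(W^j_n)\le\sigma_j^2$ for $n\le0$.

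Since $d\theta^4<1$, there is a Euclidean norm $|\cdot|$ on $\mathsf H$ whose operator norm satisfies $d\,|P|^4<1$. Extend it to $\mathbb R^q$. In Steps 1 and 2, constants are uniform over large $j$, and we suppress $j$ in the model's parameters.

**Step 1: fourth moments.** In (1), write $\ell_i=\mathbf 1+a_i$, where the $a_i\in\mathsf H$ are independent and centered. By multilinearity,
$$T=\mathbf 1+A+R,\qquad A:=\sum_{i\le\zeta}Pa_i,$$
where $R$ collects the terms involving at least two of the $a_i$. These terms are orthogonal. Each coordinate of a term involving $k$ of them has second moment at most $(I(U)/\pi_*)^k$. The moment assumption on $\zeta$ gives
$$\mathbb E|R|^2\le C\,I(U)^2.\tag{8}$$

Put $R':=R-(\pi\cdot R)\mathbf 1$ and $N:=A+R'$. Then $D=1+\pi\cdot R$, $T/D-\mathbf 1=N/D$, and $|N|\le CD$. Writing $J(U):=\int|\ell-\mathbf 1|^4dU$, we have $J(BU)=\mathbb E[|N|^4/D^3]$.

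Fix a small $\varepsilon>0$ and bound the integrand in three cases.

- If $|D-1|>\varepsilon$, it is at most $CD\le C_\varepsilon(D-1)^2$.
- If $|D-1|\le\varepsilon$ and $|R'|>\varepsilon|N|$, it is at most $C|N|^2\le C_\varepsilon|R'|^2$.
- Otherwise, it is at most $(1-\varepsilon)^{-7}|A|^4$.

Also, $\mathbb E|A|^4\le d\,|P|^4J(U)+C\,I(U)^2$. For small enough $\varepsilon$, these bounds and (8) give
$$J(BU)\le\rho J(U)+C\,I(U)^2\qquad\text{with }\rho<1.$$
The functional $J$ is bounded and does not increase under garbling. Iterating from $-\infty$ yields $J(W^j_n)\le C\sigma_j^4$ for all $n\le0$.

**Step 2: a linear limit.** Along a subsequence, the law of $(\ell-\mathbf 1)/\sigma_j$ under $W^j_n$ converges for every $n\le0$. The limits $\xi_n$ are centered, take at most $L$ values, and satisfy $\mathbb E|\xi_n|^4\le C$. Second moments converge, so $\xi_0$ is not identically zero.

Let $\psi$ be a maximum of finitely many affine functions on $\mathsf H$. Then $(z,D)\mapsto D\psi(z/D)$ is Lipschitz. By (8), with $U=W_n^j$,
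$$\mathbb E\big[D\,\psi(N/(D\sigma_j))\big]=\mathbb E\,\psi(A/\sigma_j)+O(\sigma_j).$$
Passing to the limit in $W^j_{n+1}\preceq BW^j_n$ gives
$$\xi_{n+1}\le_{\rm cx}\sum_{i\le\zeta}P\xi_n^{(i)}\qquad(n<0).$$
Here $\le_{\rm cx}$ is the convex order, superscripts denote independent copies, and the parameters are now those of $\mathcal M$.

**Step 3: the limit is impossible.** Choose $f$ such that $f\cdot\xi_0$ is not identically zero, and put $Z_k:=d^{k/2}f\cdot P^k\xi_{-k}$. Then
$$Z_k\le_{\rm cx}d^{-1/2}\sum_{i\le\zeta}Z^{(i)}_{k+1}.\tag{9}$$
With $s_k:=\mathbb EZ_k^2$ and $m_k:=\mathbb EZ_k^4$, this implies
$$0<s_0\le s_1\le\cdots,\qquad m_k\le m_{k+1}/d+Cs_{k+1}^2 .$$
The spectral radius formula gives $\limsup_km_k^{1/k}\le(d\theta^2)^2$. Since $m_k\ge s_0^2$, this is a contradiction if $d\theta^2<1$.

So $d\theta^2=1$. Then $d>1$, and $s_k$ and $m_k$ grow subexponentially. Iterating the bound on $m_k$ gives
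$$m_k\le C\sum_{i\ge0}d^{-i}s_{k+i+1}^2 .$$
For $\varepsilon>0$ with $(1+\varepsilon)^2\le\sqrt d$, choose $k$ maximizing $(1+\varepsilon)^{-k}s_k$. Then, for all $n\ge0$,
$$1\le s_{k+n}/s_k\le(1+\varepsilon)^n,\qquad m_{k+n}/s_k^2\le C(1+\varepsilon)^{2n}.$$

Let $\varepsilon\to0$ along a subsequence such that $Z_{k+n}/\sqrt{s_k}$ converges in law for every $n$. The limits $Z'_n$ are centered, have variance one, take at most $L$ values, and satisfy (9). Variables that are convexly ordered and have equal variance have the same law. Hence (9) is an equality in law for the $Z_n'$.

Since $d>1$, we have $\zeta\ge2$ with positive probability. A sum of two or more copies of a finite set of at least two reals is strictly larger than that set. Thus $Z'_n$ takes strictly more values than $Z'_{n+1}$ for every $n$, which is impossible. ∎

**Proposition 1.** Suppose that $L$-reconstructible models converge to a model $\mathcal M$ with $d\theta^2\le1$. Then $\mathcal M$ has an $L$-orbit with $W_0$ nontrivial, and times $n_j\to\infty$, such that $W_{n+n_j}\to W_n$ for every $n$.

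*Proof.* By Lemma 4, after shifting, the converging models have orbits with $I(W_0^j)$ bounded away from zero. A limit is a nontrivial orbit of $\mathcal M$.

Lemma 4, applied to the constant sequence $\mathcal M$, gives $\gamma>0$ such that, in every $L$-orbit of $\mathcal M$, the quantity $\sup_{n\le0}I(W_n)$ is either zero or greater than $\gamma$. Call a time $n$ *informative* if $I(W_n)\ge\gamma$.

There is $n_*$ such that every informative time is preceded by another within $n_*$ steps. Otherwise, compactness gives an orbit with $I(W_0)\ge\gamma$ and $I(W_n)\le\gamma$ for all $n<0$. Then $W_{-1}$ is trivial, and hence so is $W_0$, a contradiction.

Consider the orbits that have an informative time in every interval of $n_*$ consecutive times. This set is compact and shift-invariant. It is nonempty, as one sees by shifting a nontrivial orbit into its distant past and taking a limit. Every continuous self-map of a nonempty compact metric space has a recurrent point (Birkhoff's recurrence theorem; see Furstenberg, 1981). A recurrent point of the shift is the required orbit. Its $W_0$ is nontrivial because it has informative times after $0$. ∎

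### 4.2 Finite messages lose information in every direction

For positive vectors, Hilbert's projective distance is
$$d_H(\ell,\ell'):=\log\max_{x,y}\frac{\ell(x)\ell'(y)}{\ell(y)\ell'(x)}.$$
We use two facts from Birkhoff (1957). A nonnegative matrix without zero rows does not expand $d_H$. A positive matrix whose entries are within a factor $\Gamma$ has an image of diameter at most $2\log\Gamma$, and contracts $d_H$ by the factor $(\Gamma-1)/(\Gamma+1)$.

**Proposition 2.** Suppose the model is not frozen, $(W_n)$ is an $L$-orbit, and $F_{W_0}(p,f)>0$. Then
$$F_{B^mW_{-m}}(p,f)>F_{W_0}(p,f)\qquad\text{for some }m\ge1.$$

*Proof.* For all $j$, we have $W_n\preceq B^jW_{n-j}\preceq B^j\mathsf{Id}$. Hence $W_n\preceq U^*$, and by Lemma 3 its atoms are strictly positive.

Put $S(\ell):=(f\cdot\ell)/(p\cdot\ell)$. Under the prior $p$, this statistic has mean zero and second moment $F(p,f)$. Garbling replaces it by its conditional expectation. Let $\mathsf A$ be the finite set of values of $S$ on the atoms of $W_0$. It has at least two elements.

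Suppose the claim fails. Since $W_0\preceq B^mW_{-m}$, the two second moments are equal for every $m$, so conditioning does not change $S$. Thus the value of $S$ computed from the tree and the $W_{-m}$-observations at depth $m$ lies in $\mathsf A$ almost surely. On a tree of positive probability, *every* assignment of atoms to the depth-$m$ vertices has positive probability. So every such assignment gives a value in $\mathsf A$.

Take two runs with root prior $p$, no hiding, and observation experiment $W_{-m}$, independent given the tree. Let $S$ and $S'$ be their root values. Both have conditional mean zero given the tree, so $\mathbb E(S-S')^2=2F_{W_0}(p,f)$. Hence, for all $m$,
$$\mathbb P(S\ne S')\ge c_0:=2F_{W_0}(p,f)/(\operatorname{diam}\mathsf A)^2>0.\tag{10}$$

Apply Lemma 3 with $\beta$ so small that $rd^r\beta\le c_0/2$ and $4rd^{2r}\beta\le1/2$. Take $m=2br$, and divide each path from the root to depth $m$ into $2b$ blocks of $r$ edges. Call a block good if all its edges are good. Consider the event that, on every such path, the top block is good and at least $b$ blocks are good. By Lemma 3 and a union bound, it fails with probability at most
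$$rd^r\beta+d^{2br}4^b(r\beta)^b\le c_0/2+2^{-b}.$$

On this event, change the first run's observations into the second run's, one vertex at a time from left to right. When the observation at $v$ changes, each subtree hanging off the path to $v$ agrees entirely with one of the two runs. Part 4 of Lemma 3 therefore applies to every good block of that path. The root vectors before and after the change satisfy $\min\ell\ge1/\Gamma$, and their Hilbert distance is at most
$$2\log\Gamma\cdot\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^{b-1}.$$

The function $S$ is uniformly continuous on $\{\ell\in\Lambda:\min\ell\ge1/\Gamma\}$. For large $b$, each change therefore moves $S$ by less than the smallest gap in $\mathsf A$. Since all intermediate values lie in $\mathsf A$, it does not move at all. Hence $\mathbb P(S\ne S')\le c_0/2+2^{-b}$, which contradicts (10) for large $b$. ∎

### 4.3 From strict loss to stability

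**Theorem 2.** Fix $L$. If a model is a limit of $L$-reconstructible models, then it is frozen or stable.

*Proof.* Suppose the model is not frozen. By Lemma 2, we may assume $d\theta^2\le1$. Take the recurrent orbit of Proposition 1 and put $W:=W_0$. Its finitely many atoms are strictly positive, so $F_W(p,f)$ is continuous in $(p,f)$, including at priors with zero entries.

If $F_W(p,f)>0$, choose $m$ from Proposition 2. Then
$$\sup_{n\ge1}F_{B^nW}(p,f)\overset{(a)}\ge\liminf_jF_{B^mW_{n_j-m}}(p,f)\overset{(b)}\ge F_{B^mW_{-m}}(p,f)>F_W(p,f),\tag{11}$$
where $(a)$ uses $W_{n_j-m}\preceq B^{n_j-m}W$, and $(b)$ uses recurrence and lower semicontinuity.

Let $\mathsf N$ be the space of zero-sum vectors $f$ that annihilate the support of $B^nW$ for every $n\ge1$. These vectors also annihilate the support of each garbling $B_\delta^nW$. By (11), they annihilate the support of $W$ too. Let $\mathsf K$ be the compact set of pairs $(p,f)$ in which $f$ is a zero-sum unit vector orthogonal to $\mathsf N$.

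For every $(p,f)\in\mathsf K$, some $n\ge1$ satisfies $F_{B^nW}(p,f)>F_W(p,f)$. This follows from (11) when $F_W(p,f)>0$, and from $f\notin\mathsf N$ otherwise. Since $B_\delta^nW\to B^nW$ as $\delta\downarrow0$, lower semicontinuity shows that the sets
$$\{(p,f):F_{B_\delta^nW}(p,f)>F_W(p,f)\},\qquad n\ge1,\quad 0<\delta<1,$$
are open and cover $\mathsf K$. They increase as $\delta$ decreases. Hence there are $\delta>0$ and $n_0$ such that
$$\max_{1\le n\le n_0}F_{B_\delta^nW}(p,f)\ge F_W(p,f)\tag{12}$$
on $\mathsf K$. Both sides are homogeneous of degree two in $f$ and are unchanged by adding an element of $\mathsf N$. So (12) holds for all $(p,f)$.

Define
$$\mathcal D:=\{U:\ U\sqsupseteq B_\delta^nW\text{ for all }0\le n<n_0\}.$$
If $U\in\mathcal D$, Lemma 1 gives $B_\delta U\sqsupseteq B_\delta^nW$ for $1\le n\le n_0$. Then (12) gives $B_\delta U\sqsupseteq W$. Thus $B_\delta$ maps $\mathcal D$ into itself. Since $\mathsf{Id}\in\mathcal D$, we obtain $I(B_\delta^n\mathsf{Id})\ge I(W)>0$ for all $n$. The model is stable. ∎

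Combining Theorem 1 with Theorem 2 for a constant sequence gives the characterization.

**Corollary 1.** A model is $L$-reconstructible for some finite $L$ if and only if it is frozen or stable.

### 4.4 Discussion and related work

Controlling fourth moments in order to linearize the recursion, as in Lemma 4, is an idea of Jain et al. (2019). The case $d\theta^2<1$ of that lemma is closely related to the theorem of Janson and Mossel (2004). The principle that a local improvement should strictly move a critical point is familiar from percolation (Aizenman and Grimmett, 1991), where it is proved by differential inequalities. Here we use recurrence, because it provides one experiment with bounded likelihood ratios that serves as a reference for all priors.

## 5. Reconstruction thresholds

### 5.1 Thresholds in the noise level

Fix an offspring law and any stochastic matrix $P_0$ with a positive stationary law $\pi$. For $t\in(0,1]$, let the children be conditionally independent with channel
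$$P_t:=(1-t)P_0+t\,\mathbf 1\pi^{\mathsf T}.$$
Let $t_c$ and $t_L$ be the suprema of the values of $t$ for which the model is reconstructible and $L$-reconstructible, respectively, with $\sup\emptyset=0$.

**Theorem 3.** If $t_c>0$, then $t_L<t_c$ for every $L$, and $t_L\to t_c$ as $L\to\infty$.

*Proof.* We show that the model at $t$ is stable exactly when $t<t_c$. The model at $t=1$ is not reconstructible, so assume $t<1$. For $t'=t+\varepsilon(1-t)$, we have $P_{t'}=(1-\varepsilon)P_t+\varepsilon\mathbf 1\pi^{\mathsf T}$. Write $B[t]$ for the operator at parameter $t$.

If $t<t_c$, choose $t'>t$ at which the model is reconstructible. Replacing a hidden child's observation by an independent sample from $U$ shows that $B[t']U\preceq B[t]_\varepsilon U$. So the model at $t$ is stable.

Conversely, suppose it is stable with hiding probability $\delta$. For zero-sum $f$, we have $fP_{t'}=(1-\varepsilon)fP_t$. Also $pP_{t'}\le(1+\varepsilon/t)\,pP_t$ entrywise. For small $\varepsilon$ and every $U$,
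$$F_U(pP_{t'},fP_{t'})\ge\frac{(1-\varepsilon)^2}{1+\varepsilon/t}F_U(pP_t,fP_t)\ge F_{E_\delta U}(pP_t,fP_t).$$
Thus one child at $t'$ is less noisy about its parent than one possibly hidden child at $t$. Apply Lemma 1 to the kernels that copy the parent's state to every child. This gives $B[t']U\sqsupseteq B[t]_\delta U$. By induction, the model at $t'$ is reconstructible, so $t<t_c$.

Theorem 1 now gives $t_L\to t_c$. The model at $t_c$ is not stable, and it is not frozen because $P_{t_c}>0$. By Theorem 2, it is not a limit of $L$-reconstructible models. Hence $t_L<t_c$. ∎

### 5.2 Thresholds in the mean degree

Fix $h\ge1$ and a kernel from $\mathsf X$ to $\mathsf X^h$ whose marginals all equal a matrix $P$ as in Assumption 1. Give each vertex a Poisson$(\alpha)$ number of groups of $h$ children, with each group drawn independently from this kernel. The case $h=1$ is the Poisson tree, and $h>1$ gives hypertrees. Let $\alpha_c$, $\alpha_L$ and $\alpha_f$ be the infima of the values of $\alpha$ for which the model is reconstructible, $L$-reconstructible and frozen, respectively, with $\inf\emptyset=\infty$.

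**Theorem 4.** Suppose $\alpha_c<\infty$. Then $\alpha_L\to\alpha_c$. Moreover, $\alpha_L=\alpha_c$ for some finite $L$ if and only if $\alpha_f=\alpha_c$, and in that case $L=2^q-1$ suffices.

*Proof.* The tree dies out when $h\alpha\le1$, so $\alpha_c>0$. For every $U$,
$$B[\alpha(1-\delta)^h]\,U\ \preceq\ B[\alpha]_\delta\,U\ \preceq\ B[\alpha(1-\delta^h)]\,U.$$
The first relation follows by discarding every group that has a hidden child. The second follows by revealing every group that is not entirely hidden. Hence the model is stable exactly when $\alpha>\alpha_c$, and Theorem 1 gives $\alpha_L\to\alpha_c$.

Theorem 1 also gives $\alpha_c\le\alpha_{2^q-1}\le\alpha_f$, which proves one implication. Conversely, suppose $\alpha_L=\alpha_c$. The model at $\alpha_c$ is then a limit of $L$-reconstructible models, and it is not stable. By Theorem 2 it is frozen, so $\alpha_f=\alpha_c$. ∎

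**Remark 1.** In either family, if $d\theta^2<1$ at the threshold, then the model is reconstructible at the threshold itself. Indeed, when $d\theta^2<1$ the proof of Lemma 4 does not use the bound on the number of atoms. Applying it to the fixed points $U^*$ of nearby reconstructible models gives a nontrivial fixed point in the limit.

### 5.3 Examples

1. **Potts models.** Take $P_0$ to be the identity and $\pi$ uniform on a $d$-ary tree, $d\ge2$. For $q\ge5$, Sly (2011) proved that $d(1-t_c)^2<1$. By Theorem 3, large finite alphabets beat the Kesten–Stigum bound, but each falls strictly short of $t_c$. By Remark 1 and Corollary 1, BP reconstructs at $t_c$ itself, where every bounded-memory scheme fails.

2. **Soft constraints.** If the group kernel in Sec. 5.2 has positive entries, then $\alpha_f=\infty$. So $\alpha_L>\alpha_c$ for all $L$. This covers the local limits of sparse graph block models with positive connection rates and equal expected degrees, for any number of communities.

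3. **Proper colorings.** For three colors on a Poisson tree, $\theta=1/2$, so $\alpha_c\le4$. Freezing requires a positive solution of $y=(1-e^{-\alpha y/2})^2$. Since $\max_{z>0}(1-e^{-z})^2/z<1/2$, we have $\alpha_f>4$. Thus no finite alphabet reaches the threshold. The same conclusion holds for sufficiently many colors, where Sly and Zhang (2016) proved that reconstruction occurs strictly below freezing.

4. **Parity checks.** Let $q=h=2$, and let each group be a uniform pair of bits whose sum modulo two is the parent. Given the tree, the configuration is uniform on a linear space, so the root is either determined or uniform. Hence $\alpha_c=\alpha_f$. This value is finite, being the threshold for a positive solution of $y=1-e^{-\alpha y^2}$. The three messages $0,1,?$ implement BP exactly, so the analogue of the conjecture is false for this model.

## 6. Conclusion

Bounded-memory reconstruction is possible for exactly two reasons: hard constraints propagate to arbitrary distances, or the model has enough margin to tolerate hiding at every level. Only the first can operate at the reconstruction threshold. This determines when the conjecture of Evans et al. extends beyond the binary symmetric channel, whether the transition is continuous or discontinuous.

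Our proofs use compactness and give no rate in $L$. They also use the convention that vertices at the same depth apply the same rule. Finding rates for general models, and treating rules that vary within a level, remain open.

## Appendix A. Comparison with the results of Jain et al. (2019) for the binary symmetric channel

Jain et al. consider the $d$-ary tree with flip probability $\varepsilon$, and randomized rules that are constant on each level. Their Theorem 3 states that the largest noise $\varepsilon(L)$ tolerated with $L$ symbols satisfies
$$L^{-C_d}\le\varepsilon_c-\varepsilon(L)\le L^{-c_d},\qquad d(1-2\varepsilon_c)^2=1,$$
for positive constants $c_d$ and $C_d$.

This is the family of Sec. 5.1 with $q=2$, $P_0$ the identity, $\pi$ uniform, and $t=2\varepsilon$. The class of schemes is the same as ours. For this channel their result is quantitative, while Theorem 3 gives only strict positivity of the gap and convergence to zero. Theorem 3 establishes both conclusions for every finite channel and every offspring law of Sec. 2.1. Theorem 4 adds hard constraints and correlated siblings, and identifies exactly when strict positivity fails.
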